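# The Effective Resilience of Distributed Median Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

ByzSGD keeps $n$ replicated parameter servers close to each other through *Distributed Median Contraction* (DMC): each server adopts the median of the first $q$ models it receives. Under random message delivery, DMC eventually contracts the correct models, even when almost a third of the servers are Byzantine. We ask how long this takes, and answer for uniformly random delivery.

The answer depends on the parity of $q$. With $f$ Byzantine servers and an odd quorum, halving the diameter takes $\exp(\Theta(f^2q/(n-q)))$ rounds, up to a logarithmic factor. With an even quorum, there is a sharp cutoff below which $O(\log n)$ rounds suffice. As a result, the number of faults that DMC tolerates in polynomial time is $\Theta((n\log n)^{1/3})$ with odd quorums and $(1+o(1))\sqrt{n\ln n/8}$ with even quorums. With the customary quorum $q=n-f$, it needs $2^{\Theta(nf)}$ rounds.

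We also show that the trimmed midpoint, which uses the same messages, contracts quickly up to a fraction $2-\sqrt3\approx0.268$ of Byzantine servers. No safe memoryless rule tolerates a larger fraction in polynomial time.

## 1 Introduction

**Replicated servers drift.** El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault [1] removed the trusted parameter server from Byzantine machine learning. Their algorithm, ByzSGD, replicates the server and lets the replicas disagree. Periodically, the replicas *gather*: each one broadcasts its model and takes the coordinate-wise median of the first $q\ge 2f+2$ models that reach it. This step, DMC, costs a single exchange of messages and uses neither consensus nor reliable broadcast.

**Eventual contraction can be slow.** The analysis in [1] assumes that every pattern of message delivery has probability at least $\rho>0$. It exhibits one favorable pattern and deduces a contraction factor $1-\rho/4$. Since there are exponentially many patterns, this gives an exponential bound on the contraction time.

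One could hope that the bound is very pessimistic, because medians of large random samples are concentrated. However, they are concentrated in *rank*, and two models of adjacent ranks can be far apart. The contraction time is decided by how long the adversary can hold such a gap open.

**Contributions.** We determine how many Byzantine servers DMC tolerates within a polynomial number of rounds, when all quorums are equally likely.

| Gather rule, with its best quorum size | Largest $f$ for which the diameter halves in $n^k$ expected rounds |
|---|---|
| Median, $q$ odd | $(1+o(1))\,(\tfrac{\pi k}{2}\,n\ln n)^{1/3}$ |
| Median, $q$ even | $(1+o(1))\,(\tfrac18\,n\ln n)^{1/2}$ |
| Best safe memoryless rule | $(2-\sqrt3+o(1))\,n$ |

The first two rows come from matching upper and lower bounds on the contraction time. These bounds show that waiting for more messages slows the median down. They also show that averaging the two middle values, which looks like a tie-breaking convention, changes the exponent of the resilience from $1/3$ to $1/2$. We further show that, while the median is stalled, the servers of ByzSGD drift apart in proportion to the sum of the learning rates.

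Section 2 gives the model and Section 3 the bounds for DMC. Section 4 applies them to ByzSGD. Section 5 treats general rules, and Section 6 discusses related work and open questions. The results sketched in Section 3 are proved in full in Appendices A to C.

## 2 Background and Model

### 2.1 Distributed Median Contraction

There are $n$ servers, of which $f\ge2$ are Byzantine and $h=n-f$ are correct. As in [1], the quorum size satisfies
$$2f+2\le q\le n-f .$$
DMC acts on each coordinate separately, so we let each correct server hold one real value. In a *round*, every correct server replaces its value by the median of the values sent by a set of $q$ servers, its *quorum*. For even $q$, the median is the average of the two middle values.

Since $f<q/2$, the middle values lie within the range of the correct values. Hence the *diameter*, which is the length of this range, never increases.

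### 2.2 System Model

**Communication.** Quorums are uniformly random $q$-subsets of the $n$ servers, independent across servers and rounds. A server's message to itself is treated like any other message. (The appendix of [1] always delivers it.)

**Adversary capabilities.** As in [1], the adversary chooses the Byzantine values after seeing the correct values and the quorums of the current round. It may send different values to different servers. It does not know future quorums. Silence gives it no extra power, as it can imitate the message that would have arrived instead.

### 2.3 Contraction Time

The *contraction time* $\tau$ is the supremum, over initial values and adversaries, of the expected number of rounds until the diameter is at most half of its initial value.

This quantity governs every dimension. Let $\Delta_t$ be the sum of the coordinate-wise diameters after $t$ rounds, which is the measure used in [1]. Markov's inequality, applied to each coordinate, gives
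$$\mathbb E\,\Delta_t\le(3/4)^{\lfloor t/\lceil2\tau\rceil\rfloor}\Delta_0 .$$
Conversely, a one-dimensional attack can be run on all coordinates at once.

We use the following notation throughout.

| Symbol | Meaning |
|---|---|
| $\Lambda=f^2q/(n-q)$ | Exponent for odd quorums |
| $b=fq/n$ | Expected number of Byzantine servers in a quorum |
| $\beta=f\ln\frac n{n-q}$ | $e^{-\beta}$ approximates the probability that a quorum has no Byzantine server |
| $c,\ C$ | Positive absolute constants that may change between occurrences |
| $C_0,C_1,C_2,q_0$ | Sufficiently large fixed constants |

Note that $b\le\beta\le\Lambda/f$, and that $\Lambda/f\le2b$ when $q\le n/2$.

## 3 Contraction Time of DMC

### 3.1 Odd Quorums

**Theorem 1 (Odd quorums).** *If $q\ge q_0$ is odd, then*
$$\tfrac12e^{c\Lambda}\le\tau\le Ce^{C\Lambda}\ln n .$$
*If moreover $f\to\infty$ and $\Lambda=o(n)$, then*
$$\ln\tau=\Big(\frac1\pi+o(1)\Big)\Lambda+O(\ln\ln n).$$

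*Sketch of proof.* Split the correct servers into two equal camps. When the Byzantine votes are decisive in a quorum, the adversary chooses the camp of its owner. It uses these choices to cancel the random fluctuations of the other servers. It fails only when more than half of the servers are forced into the same camp, which has probability $e^{-\Theta(\Lambda)}$. Conversely, a slightly larger fluctuation creates a majority that absorbs all correct servers in $O(\log n)$ rounds. See Appendices B.1 and C.2.

### 3.2 Even Quorums

**Theorem 2 (Even quorums).** *Fix $\varepsilon\in(0,\frac12)$, and let $q\ge q_0(\varepsilon)$ be even.*

*(a) If $q\le n/2$ and $\beta\le(\frac12-\varepsilon)\ln q$, then $\tau\le C\ln n$.*

*(b) If $q\le n/2$ and $\beta\ge(\frac12+\varepsilon)\ln q$, or if $q>n/2$ and $\beta\ge C_0\ln n$, then $\tau\ge\frac13e^{c_\varepsilon f\beta}$ for a constant $c_\varepsilon>0$.*

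*(c) If $q\le n/2$ or $n-q\ge100f$, then $\tau\le Ce^{Cf\beta}\ln n$.*

*Sketch of proof.* A quorum that has no Byzantine member and is evenly split between the camps produces a value between them. For $q\le n/2$, about $ne^{-\beta}/\sqrt q$ servers get such a value in each round. Once there are $3f$ of them, they form a decisive majority together with one of the camps. If there are far fewer than $f$, the adversary returns them to the camps as fast as they appear. The two regimes meet at $\beta\approx\frac12\ln q$. See Appendices B.2 and C.3.

### 3.3 Resilience in Polynomial Time

**Corollary 3 (Resilience of DMC).** *Fix $k>0$. The largest $f$ for which some odd $q$ gives $\tau\le n^k$ is $(1+o(1))(\frac{\pi k}2n\ln n)^{1/3}$. For even $q$, it is $(1+o(1))\sqrt{n\ln n/8}$.*

*Proof.* Let $f^*$ be the claimed threshold, and fix a small $\xi>0$.

Consider odd quorums. For $f=\lfloor(1-\xi)f^*\rfloor$ and $q=2f+3$, we have $\Lambda\sim(1-\xi)^3\pi k\ln n$. So $\tau\le n^k$ by Theorem 1. For $f\ge(1+\xi)f^*$, every $q$ has $\Lambda\ge2f^3/n\ge(1+\xi)\pi k\ln n$. Then $\tau>n^k$, by the second statement of Theorem 1 if $\Lambda\le\sqrt n$, and by the first otherwise.

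Consider even quorums. For $f=\lfloor(1-\xi)f^*\rfloor$ and $q=2f+2$, we have $\beta/\ln q\to(1-\xi)^2/2$, so Theorem 2(a) applies. For $f\ge(1+\xi)f^*$, every $q$ has
$$\frac{\beta}{\ln q}\ge\frac{fq}{n\ln q}\ge\frac{2f^2}{n\ln 2f}\ge\frac{(1+\xi)^2}2-o(1).$$
If $q>n/2$, we also have $\beta\ge f\ln2\ge C_0\ln n$. So Theorem 2(b) applies and gives $\tau\ge e^{\sqrt n}$. ∎

For even quorums, the best contraction time thus jumps from $O(\log n)$ to more than $e^{\sqrt n}$ as $f$ crosses the threshold.

**Proposition 4 (The customary quorum).** *If $q=n-f$, $f\ge4$ and $n$ is large, then $\tau=2^{\Theta(nf)}$ for both parities of $q$.*

The proof is in Appendices B.3 and C.1. The effect is already visible in small systems: for $n=18$, $f=5$ and $q=13$, Appendix B.1 shows that $\tau>10^7$.

## 4 Drift of ByzSGD

Our lower bounds start from two distant camps, whereas ByzSGD starts from a common model. We show here that the learning steps let the adversary create the camps and then pull them apart.

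In step $s$ of ByzSGD, each of $n_w$ workers computes a stochastic gradient at the median of $q$ server models. Each server receives $q_w$ gradients, where $2f_w+1\le q_w\le n_w-f_w$. It averages a subset of $q_w-f_w$ of them with minimum diameter, and subtracts $\eta_s$ times this average from its model.

The probabilistic assumption of [1] concerns only messages between servers. We therefore let the adversary schedule the messages between servers and workers.

Let $\delta$ bound the probability that our attack fails in a given round. By Appendix B, we can take $\delta=2e^{-c\Lambda}$ in Theorem 1, $\delta=3e^{-c_\varepsilon f\beta}$ in Theorem 2(b), and $\delta=2e^{-cnf}$ in Proposition 4.

**Proposition 5 (Drift despite gathering).** *Consider any differentiable loss on $\mathbb R$, with independent standard Gaussian gradient noise and $f_w\ge1$. Let all workers behave correctly, and let all correct servers start from the same model. There is an adversary such that, whenever the first $t$ steps contain at most $1/(2\delta)$ gather rounds, the expected diameter after step $t$ is at least $\kappa\sum_{s\le t}\eta_s$. Here $\kappa>0$ depends only on $n_w$, $f_w$ and $q_w$.*

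*Proof.* The adversary designates a lower and an upper camp. In gather rounds it runs the attack of Appendix B, with the current values of the camps in place of $0$ and $1$.

In each learning step, it delivers the same $q$ models to all workers, so the gradients differ only by their noise. It then delivers the $q_w$ smallest gradients to the upper camp, and the $q_w$ largest to the other correct servers. Let $G^-_s$ and $G^+_s$ be the two resulting averages.

Each average is taken over the narrowest available window of $q_w-f_w$ consecutive gradients in sorted order. This window is almost surely unique. If the window of $G_s^+$ started to the left of that of $G^-_s$, both windows would be available to both groups of servers, contradicting uniqueness. Hence $D_s=G^+_s-G^-_s\ge0$. Moreover, $D_s>0$ whenever the leftmost window is the narrowest of all. As $D_s$ depends only on the noise, $\mathbb ED_s=2\kappa$ for some $\kappa>0$.

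Step $s$ therefore widens the gap between the camps by $\eta_sD_s$, and servers outside the camps stay between them. A gather round in which the attack succeeds preserves the gap. The attack succeeds throughout with probability at least $1/2$, and this event is independent of the noise. ∎

This is compatible with the eventual contraction proved in [1]. It shows that, for $q=n-f$, the drift can keep growing for $2^{\Omega(nf)}$ gather rounds first.

## 5 Recovering Linear Resilience

A *memoryless rule* computes a server's new value from its own value and the $q$ values it receives. It may also use the senders' identities, the round number and random coins. It is *safe* if its output always lies within the range of the correct values, whichever $f$ servers are Byzantine. Its contraction time is defined as in Section 2.3.

One safe rule is the classical *trimmed midpoint* [2, 3], which averages the $(f+1)$-th smallest and the $(f+1)$-th largest received values. For $q=2f+2$ it is the median. As $q$ grows, the median keeps averaging two adjacent ranks, whereas the two ranks of the trimmed midpoint move apart.

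**Theorem 6 (Optimal memoryless resilience).** *Let $g=\frac{qh}{2n}-f$.*

*(a) If $g>0$, one round of the trimmed midpoint halves the diameter with probability at least $1-2ne^{-2g^2/q}$.*

*(b) If $g<0$, every safe memoryless rule has contraction time at least $e^{2g^2/q}/n$.*

*Proof.* (a) Let $[x,y]$ be the range of the correct values, and let $m$ be their median. At least $h/2$ correct values are at most $m$, and at least $h/2$ are at least $m$. By Hoeffding's inequality (Appendix A.1), with the stated probability every quorum contains at least $f+1$ values of each kind. The $(f+1)$-th smallest value is then in $[x,m]$, and the $(f+1)$-th largest is in $[m,y]$. So all new values lie in $[\frac{x+m}2,\frac{m+y}2]$.

(b) Give the value $0$ to $\lceil h/2\rceil$ correct servers and $1$ to the others. The Byzantine servers send each server its own value. Suppose that a quorum contains at most $f$ members of the opposite camp. Its owner would have the same view if these members were Byzantine and all correct servers shared its value. By safety, it must keep its value.

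The expected number of members of the opposite camp in a quorum is at most $f+g+\frac12$. By Hoeffding's inequality, the probability that some server moves in a given round is at most $ne^{-2g^2/q}$. ∎

Suppose that $f\sim\alpha n$. Then $g$ is largest for $q=n-f$, where $g/n\to(1-\alpha)^2/2-\alpha$. This limit vanishes at $\alpha=2-\sqrt3$. Below this fraction, the trimmed midpoint halves the diameter in one round, except with probability $e^{-\Omega(n)}$. Above it, every safe memoryless rule needs $e^{\Omega(n)}$ rounds, for every $q$.

## 6 Concluding Remarks

**Summary.** Under uniformly random delivery, the median contracts in polynomial time only up to about $\sqrt{n\log n}$ faults, and only up to about $(n\log n)^{1/3}$ faults if the quorum is odd. Changing the local rule, with no additional messages, restores a constant fraction. The best possible fraction for safe memoryless rules is $2-\sqrt3$.

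**Related work.** To our knowledge, the only previous bound on the contraction time of DMC is the bound $O(1/\rho)$ that follows from [1]. Its delivery assumption is a form of the fair scheduler of Bracha and Toueg [4]. They also estimate running times when all message sets are equally likely, for binary protocols whose Byzantine version uses echo messages to prevent equivocation. Danezis et al. [5] study which consensus guarantees a random scheduler makes possible.

The median of three values reaches almost-everywhere agreement quickly despite about $\sqrt n$ corruptions per round, as shown by Doerr et al. [6]. Amores-Sesar, Cachin and Schneider [7] obtain $O(\log n)$ rounds and $O(\sqrt n)$ corruptions for binary majority with larger samples. Their adversary changes opinions before the samples are drawn. Ours answers each sample separately, and Theorem 1 shows that large samples then become harmful. Popov and Buchanan [8] use common randomness against such adversaries, and Popov and Müller [9] describe the metastability that Byzantine nodes cause in majority dynamics.

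Three ideas in our proofs come from this literature: the vote-balancing adversary, the reduction of the median to majority by thresholding, and the doubling of a small bias. The tight dependence on $q$, the constants in the thresholds, and the effect of parity appear to be new.

With an adversarial scheduler, memoryless rules achieve approximate agreement for $n>5f$ [2]. Attiya, Flam and Welch [10] show that this is optimal for communication-closed rounds. Theorem 6 applies the classical trimming and indistinguishability arguments to the random scheduler, and places its threshold strictly between $1/5$ and $1/3$. Reliable broadcast reaches $n>3f$ with additional communication [11], and is used for learning in [12].

**Open questions.** First, Theorem 2 leaves open the critical window $\beta=(\frac12+o(1))\ln q$. For even $q$ with $n/2<q<n-f$, it also does not determine the exponent when $n-q<100f$ or $\beta<C_0\ln n$. Neither gap affects Corollary 3.

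Second, we have analyzed only uniform delivery. It would be useful to treat links of different speeds, including instantaneous delivery of a server's own model.

Third, the lower bound of Theorem 6 does not apply to servers that remember who sent what. How much memory is needed to pass from $2-\sqrt3$ to $1/3$ without additional messages?

## References

[1] E.-M. El-Mhamdi, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Genuinely distributed Byzantine machine learning. PODC 2020. arXiv:1905.03853.

[2] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. J. ACM, 1986.

[3] J. L. Welch, N. Lynch. A new fault-tolerant algorithm for clock synchronization. Information and Computation, 1988.

[4] G. Bracha, S. Toueg. Resilient consensus protocols. PODC 1983. Journal version: Asynchronous consensus and broadcast protocols, J. ACM, 1985.

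[5] G. Danezis, J. Komatovic, L. Kokoris-Kogias, A. Sonnino, I. Zablotchi. Byzantine consensus in the random asynchronous model. arXiv:2502.09116.

[6] B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, C. Scheideler. Stabilizing consensus with the power of two choices. SPAA 2011.

[7] I. Amores-Sesar, C. Cachin, P. Schneider. An analysis of Avalanche consensus. arXiv:2401.02811.

[8] S. Popov, W. J. Buchanan. FPC-BI: Fast probabilistic consensus within Byzantine infrastructures. arXiv:1905.10895.

[9] S. Popov, S. Müller. Voting-based probabilistic consensuses and their applications in distributed ledgers. arXiv:2104.05313.

[10] H. Attiya, I. Flam, J. L. Welch. Why canonical rounds fail for optimal Byzantine resilience. arXiv:2510.04310.

[11] I. Abraham, Y. Amit, D. Dolev. Optimal resilience asynchronous approximate agreement. OPODIS 2004.

[12] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L. N. Hoang, S. Rouault. Collaborative learning in the jungle. NeurIPS 2021. arXiv:2008.00742.

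[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

[14] V. A. Vatutin, V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl., 1982.

## A Preliminary Material

### A.1 Standard Inequalities

Let $X$ count the marked items in a sample of size $r$ drawn without replacement. We use three facts.

- $X$ deviates from its mean by at least $z$ in a given direction with probability at most $e^{-2z^2/r}$ [13]. The same holds for sampling with replacement.
- For every $\lambda>0$, $\mathbb E\lambda^X$ is at most its value for sampling with replacement [13].
- $X$ is distributed as a sum of independent Bernoulli variables [14]. Hence each of its values has probability at most $C/\sqrt{\operatorname{Var}X}$.

Write $I(p)=-\ln(4p(1-p))$. We use the Chernoff bounds
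$$\Pr[\mathrm{Bin}(h,p)\ge h/2]\le e^{-hI(p)/2}\quad(p\le\tfrac12),\qquad \Pr[\mathrm{Bin}(h,p)\ge z]\le(ehp/z)^z\quad(z>0).\tag{1}$$

### A.2 Majorities in a Random Quorum

Let $3\le q<n$. Let $X_a$ be the number of members of a fixed set of $a$ servers in a random quorum. Define
$$P^>(a)=\Pr[X_a>q/2],\qquad P^\ge(a)=\Pr[X_a\ge q/2].$$
Let $\psi(a)$ be the average of these two probabilities, and let $P^=(a)$ be their difference. Thus $\psi(a)+\psi(n-a)=1$ and $P^=(a)=P^=(n-a)$.

The relevant scale is
$$w=\tfrac12\sqrt{n(n-q)/q}.$$
It satisfies $\frac12\le w\le\min\{n-q,\ n/(2\sqrt q)\}$ and $\Lambda=nf^2/(4w^2)$.

**Lemma 7 (Quorum estimates).** *Let $a=n/2-s$ be an integer, with $0\le s\le n/2$.*

*(i) $c\min\{1,s/w\}\le\frac12-\psi(a)\le Cs/w$.*

*(ii) $P^\ge(a)\le e^{-s^2/(4w^2)}$.*

*(iii) If $q$ is odd and $s+\frac12\le(n-q)/8$, then $\psi(a)\ge ce^{-Cs^2/w^2}$.*

*(iv) If $q$ is odd, $q,w\to\infty$ and $0<s=o(w)$, then $\frac12-\psi(a)\sim s/(\sqrt{2\pi}\,w)$.*

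*(v) If $q$ is even, then $P^=(a)\le Cn/(qw)$. If also $s\le(n-q)/4$, then $P^=(a)\ge cq^{-1/2}e^{-Cs^2/w^2}$.*

*Proof.* For (ii), apply Hoeffding's inequality to the smaller of the quorum and its complement. The deviation is $sq/n$, and $\min\{q,n-q\}\le2q(n-q)/n$.

*Odd $q=2k+1$.* Label the servers $1,\dots,n$, and let $Y$ be the middle label of the quorum. Then $\psi(a)=\Pr[Y\le a]$, and
$$\Pr[Y=y]=\binom{y-1}k\binom{n-y}k\Big/\binom nq .$$
Let $\varphi=\varphi_{n,q}$ be the mass function of $Y-\frac{n+1}2$. It is symmetric and supported on $|x|\le(n-q)/2$. For consecutive support points $u\pm\frac12$ with $u\ge0$, the formula above gives
$$\ln\frac{\varphi(u-\frac12)}{\varphi(u+\frac12)}=\int_{2u/n}^{2u/(n-q+1)}\frac{2\,dz}{1-z^2}.$$
The interval of integration has length $u/(2v^2)$, where $v^2=\frac{n(n-q+1)}{4(q-1)}\in[w^2,3w^2]$. Summing over $u$ gives, for support points $x$,
$$\exp\Big(-\frac{x^2}{2v^2(1-4x^2/(n-q)^2)}\Big)\le\frac{\varphi(x)}{\max\varphi}\le\exp\Big(-\frac{x^2-1/4}{2v^2}\Big),\tag{2}$$
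where the lower bound is for $|x|<(n-q)/2$.

Sum the upper bound over all $x$. Sum the lower bound over $|x|\le w/4\le(n-q)/4$, or use the mode alone if $w$ is bounded. This gives $c/w\le\max\varphi\le C/w$. Therefore
$$\varphi(x)\ge(c/w)\,e^{-x^2/w^2}\quad\text{for support points }|x|\le(n-q)/4.\tag{3}$$

Now $1-2\psi(a)$ is the mass of the $2s$ central lattice points. It is at most $2s\max\varphi$. If $s>0$, these points include a mode and all support points with $|x|\le\min\{s-\frac12,w/4\}$. This proves (i).

For (iii), sum (3) over $x=s+\frac12+i$, for the integers $0\le i\le w/8$.

In (iv), $w\to\infty$ forces $n-q\to\infty$. Hence $v\sim w$ and $w=o(n-q)$. By (2) and dominated convergence, $\varphi(x)\sim1/(\sqrt{2\pi}\,w)$ uniformly for $|x|\le s$. This proves (iv).

*Even $q=2k$.* Deleting a uniformly random member of the quorum shows that $\psi$ is the same for $q$ and $q-1$. This gives (i). Moreover,
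$$P^=(a)=\binom ak\binom{n-a}k\Big/\binom nq=\frac{n+1}{q+1}\,\varphi_{n+1,q+1}(s).$$
With (3) and $n/(qw)\ge2/\sqrt q$, this gives (v). In both reductions, $w$ changes by a bounded factor. ∎

## B Lower Bounds

In our attacks, the correct servers form a camp $L$ with value $0$, a camp $U$ with value $1$, and possibly some *strays* with values in $[0,1]$.

By sending $0$ to a server, the adversary moves it to $L$, unless at least $q/2$ members of its quorum are correct and outside $L$. In that case we say that the server is *barred* from $L$. The same applies to $U$. A server barred from both camps is *lost*. The lost servers are the strays of the next round.

Suppose that fewer than $h/2$ servers are barred from each camp. The adversary can then distribute the servers that are not lost so that each camp has at most $\lceil h/2\rceil$ members. It first places those that have only one option, and then fills the camps with the others.

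Each attack maintains an invariant under which both camps are nonempty. If the invariant fails with probability at most $\delta$ in each round, then $\tau\ge1/\delta$.

**Lemma 8 (Balance).** *Let $a\le n/2-f/4$, and assume that $q$ is odd or $b\ge C_1$. Then $p=P^\ge(a)$ satisfies $p\le\frac12$ and $hI(p)/2\ge c\Lambda$.*

*Proof.* Let $s=n/2-a\ge f/4$. If $s\ge4w$, Lemma 7(ii) gives $4p\le e^{-s^2/(8w^2)}$. Otherwise, Lemma 7(i) and (v) give
$$\tfrac12-p\ge\frac{cs}w-\frac{Cn}{qw},$$
where the last term is absent for odd $q$. Since $n/q=f/b$, the right side is at least $cf/w$ when $C_1$ is large. As $I(p)\ge4(\frac12-p)^2$, both cases give $I(p)\ge cf^2/w^2$. Finally, $h\ge2n/3$. ∎

### B.1 Odd Quorums

The invariant is that the camps have sizes $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$, in either order. No server is lost, since $q$ is odd and there are no strays. Put
$$p=\psi(\lceil h/2\rceil),\qquad E=hI(p)/2.\tag{4}$$
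Servers are barred from a given camp independently, each with probability at most $p$. By (1), the invariant fails with probability at most $2e^{-E}$. As $f\ge2$, we have $\lceil h/2\rceil\le n/2-f/4$. So Lemma 8 gives
$$\tau\ge\tfrac12e^{E}\ge\tfrac12e^{c\Lambda}.\tag{5}$$

For $(n,f,q)=(18,5,13)$, the camps have sizes 7 and 6. A server is forced into the larger camp only if its quorum contains that whole camp. This has probability $p=\binom{11}5/\binom{18}5$. No server is forced into the smaller camp. The attack fails only if eight servers are forced, which has probability at most $\binom{13}8p^8<10^{-7}$.

### B.2 Even Quorums

We prove Theorem 2(b). If $q\le n/2$, let $\lambda=8/\varepsilon$ and $m=f/\lambda^2$. If $q>n/2$, let $m=f/8$. The invariant is that each camp has at most $\lceil h/2\rceil$ members, and that there are at most $m\le f/8$ strays. Each camp then has at least $h/3$ members.

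**The camps stay balanced.** If $q\le n/2$, then $b\ge\beta/2\ge\frac14\ln q$. If $q>n/2$, then $\beta\le f\ln n$ gives $f\ge C_0$ and $b\ge C_0/2$. So in both cases $b\ge C_1$ and $f\ge4$.

At most $\lceil h/2\rceil+f/8\le n/2-f/4$ correct servers lie outside a given camp. By Lemma 8 and (1), fewer than $h/2$ servers are barred from each camp, except with probability $2e^{-c\Lambda}\le2e^{-cf\beta}$.

**Few servers are lost.** Let a quorum contain $\ell$ members of $L$, $M$ strays and $B$ Byzantine servers. Its owner is lost exactly when
$$q/2-M\le\ell\le q/2-B.\tag{6}$$
Let $p_{\rm lost}$ be the probability of (6).

*Case $q\le n/2$.* Given $M$ and $B$, the variable $\ell$ is hypergeometric. Since $f<q/2\le n/4$, its sample size is between $7q/16$ and $n/2$, and its population $L\cup U$ has size at least $23n/32$. Each camp is at least a third of this population. So the conditional variance of $\ell$ is at least $cq$.

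At most $\max\{0,M-B+1\}\le\lambda^{M-B}$ values of $\ell$ satisfy (6). Hence $p_{\rm lost}\le Cq^{-1/2}\,\mathbb E\lambda^{M-B}$. Comparison with sampling with replacement gives
$$\mathbb E[\lambda^M\mid B]\le e^{\lambda mq/h}\le e^{2b/\lambda},\qquad 
\mathbb E\lambda^{-B}\le\Big(1-\frac qn+\frac q{\lambda n}\Big)^f\le e^{-\beta+2b/\lambda}.$$
For the second bound, we view $B$ as the number of quorum members in a sample of $f$ servers. As $b\le\beta$, we obtain $p_{\rm lost}\le Cq^{-1/2}e^{-(1-\varepsilon/2)\beta}$.

The assumption on $\beta$ gives $\sqrt q\le e^{(1-\varepsilon)\beta}$. Therefore, for $q\ge q_0(\varepsilon)$,
$$\frac{ehp_{\rm lost}}m\le C\lambda^2\frac{\sqrt q}{b}\,e^{-(1-\varepsilon/2)\beta}\le e^{-\varepsilon\beta/4}.$$

*Case $q>n/2$.* Let $y=(n-q)/n<\frac12$. Condition (6) implies $B\le M\le f/8$. Markov's inequality applied to $(y/4)^B$ gives
$$p_{\rm lost}\le(4/y)^{f/8}(5y/4)^f\le y^{f/4}=e^{-\beta/4},$$
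because $\frac54\cdot4^{1/8}\le2^{5/8}\le y^{-5/8}$. For $C_0\ge24$, it follows that $ehp_{\rm lost}/m\le e^{-\beta/8}$.

In both cases, (1) shows that more than $m$ servers are lost with probability at most $e^{-c_\varepsilon f\beta}$. So the invariant fails with probability at most $3e^{-c_\varepsilon f\beta}$. ∎

### B.3 The Quorum $q=n-f$

Here $\Lambda=fh\ge2nf/3$, so (5) gives the lower bound of Proposition 4 for odd $q$.

For even $q$, the invariant is $|L|=h/2+1$ and $|U|=h/2-1$. No server is barred from $L$, since $|U|<q/2$. A server is barred from $U$ with probability $p=P^\ge(h/2+1)$. The invariant can be restored whenever fewer than $h/2$ servers are barred from $U$.

As $f\ge4$, we have $h/2+1\le n/2-f/4$. If $b\ge C_1$, Lemma 8 bounds the failure probability by $e^{-cnf}$.

Otherwise $f$ is bounded. Note that $p$ is the probability that at most one of the $f$ servers outside the quorum belongs to $L$. As $n\to\infty$, it tends to $(f+1)2^{-f}\le5/16$. So (1) again bounds the failure probability by $e^{-cnf}$. ∎

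## C Upper Bounds

Normalize the current range of the correct values to $[0,1]$. Let $A$ be a set of correct servers with values at most $\gamma$. Whatever the adversary sends, the following hold.

- **(M1)** A server with more than $q/2$ members of $A$ in its quorum gets a value at most $\gamma$.
- **(M2)** A server with at least $q/2$ members of $A$ in its quorum gets a value at most $(1+\gamma)/2$.

The symmetric statements hold for values at least $1-\gamma$.

Suppose that, from every state, the diameter shrinks by a factor $7/8$ within $N$ rounds with probability at least $P$. Then $\tau\le6N/P$, since $(7/8)^6<\frac12$. All our upper bounds take this form.

### C.1 Two Common Lemmas

**Lemma 9 (Few missing messages).** *If $n-q\le100f$, then $n(n-q)\le C\Lambda$ and $\tau\le6\cdot16^{n(n-q)}$.*

*Proof.* The first claim follows from $n\le q+100f\le51q$ and $(n-q)^2\le10^4f^2$.

By symmetry, we may assume that there is a set $A$ of $\lceil h/2\rceil$ correct servers with values at most $\frac12$. Note that $q/2\le|A|\le n/2$. We claim that a quorum contains at least $q/2$ members of $A$ with probability at least $16^{-(n-q)}$. If $n-q\ge n/4$, this holds because some quorum does, and each quorum has probability at least $2^{-n}$. If $n-q<n/4$, the complement of the quorum avoids $A$ with probability at least $4^{-(n-q)}$.

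If all $h$ quorums have this property, then all new values are at most $\frac34$ by (M2). ∎

This proves the upper bound of Proposition 4. When $n-q\le100f$, it also proves the general upper bound of Theorem 1, and Theorem 2(c), since $\Lambda\le2f\beta$ for $q\le n/2$.

**From now on we assume $n-q\ge100f$ and $q\ge q_0$.** In particular, $h\ge0.99n$. Let
$$s_0=f+\sqrt n\quad(q\text{ odd}),\qquad s_0=f+\sqrt n+C_2n/q\quad(q\text{ even}).$$

We first record that, for $s\ge0$,
$$\psi(n/2+s)\ge\min\{\tfrac12+8s/n,\ 0.99\},\tag{7}$$
and that the same bound holds for $P^>(n/2+s)$ when $s\ge s_0$. For $s\ge5w$, both claims follow from Lemma 7(ii). For $s<5w$, Lemma 7(i) gives $\psi(n/2+s)\ge\frac12+cs/w$. By Lemma 7(v), passing to $P^>$ loses at most half of the gain $cs/w$ when $C_2$ is large. Finally, $1/w\ge2\sqrt q/n$ and $q$ is large.

**Lemma 10 (A decisive majority takes over).** *Suppose that at least $n/2+s_0$ correct values are at most $\gamma$. Then, with probability at least $\frac12$, all correct values are at most $\gamma$ after $C\ln n$ rounds.*

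*Proof.* Suppose that $n/2+s$ correct values are at most $\gamma$, with $s\ge s_0$. By (M1) and (7), their number in the next round is at least a binomial variable with mean at least $\min\{n/2+7s,\ 0.98n\}$. It is therefore at least $\min\{n/2+2s,\ 0.95n\}$, except with probability $e^{-50s^2/n}+e^{-cn}$. Since $s_0\ge\sqrt n$, the number reaches $0.95n$ within $\log_2n$ rounds with probability at least $0.9$.

Now let $r$ be the number of correct values above $\gamma$. At this point, $r+f\le n/20$. A server can get a value above $\gamma$ only if at least $q/2$ members of its quorum are among these $r$ servers or are Byzantine. By a union bound, this has probability at most $(4(r+f)/n)^{q/2}$. As long as $r\ge1$ and $r+f\le n/8$, the next value of $r$ thus has expectation at most
$$4(r+f)\,2^{1-q/2}\le4rq\,2^{1-q/2}\le r/10 .$$

The state $r=0$ is absorbing, and $r+f>n/8$ requires $r>n/10$. By Markov's inequality, the latter ever happens with probability at most $\sum_{t\ge1}10^{-t}/2<0.1$. The probability that it does not happen, and that $r\ge1$ after $\lceil\log_{10}n\rceil$ rounds, is at most $1/20$. ∎

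### C.2 Odd Quorums

We complete the proof of Theorem 1. Let $p$ and $E$ be as in (4). Write $I=I(p)$ and $s=n/2-\lceil h/2\rceil\in\{\frac{f-1}2,\frac f2\}$.

**Size of the exponent.** If $p\ge\frac14$, then $I\le8(\frac12-p)^2\le Cs^2/w^2$ by Lemma 7(i). If $p<\frac14$, then $s\ge cw$ by Lemma 7(i), and $I\le-\ln(2p)\le Cs^2/w^2$ by Lemma 7(iii). Hence $E\le C\Lambda$.

**Creating a decisive majority.** By symmetry, we may assume that at least $\lceil h/2\rceil$ correct values are at most $\frac12$. By (M1), their number after one round is at least a $\mathrm{Bin}(h,p)$ variable. Let $u=3f/2+\sqrt n$, so that $h/2+u=n/2+s_0$ and $2u\le h/4$.

By Stirling's formula, $\mathrm{Bin}(h,\frac12)$ lies in $[h/2+u,\ h/2+2u]$ with probability at least $ce^{-Cu^2/h}$. At the point $h/2+z$, the likelihood ratio of $\mathrm{Bin}(h,p)$ to $\mathrm{Bin}(h,\frac12)$ is $e^{-E}(p/(1-p))^z$. Also,
$$\ln\frac{1-p}p=I+2\ln(2-2p)\le I+2(1-2p)\le I+2\sqrt I .$$
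So the hypothesis of Lemma 10 holds after one round, with $\gamma=\frac12$, with probability at least
$$c\exp\big(-E-2u(I+2\sqrt I)-Cu^2/h\big).$$

We have $I=2E/h$, and $u^2/h\le C(1+f^2/n)\le C(1+\Lambda/q)$. Together with (5), this gives
$$E-\ln2\le\ln\tau\le E+C\Big(\frac un\Lambda+\sqrt\Lambda+\frac\Lambda{\sqrt q}+1\Big)+\ln\ln n.\tag{8}$$
In particular, $\tau\le Ce^{C\Lambda}\ln n$.

**The constant $1/\pi$.** Let $f\to\infty$ and $\Lambda=o(n)$. By Lemma 9, our standing assumption $n-q\ge100f$ eventually holds. Since $\Lambda=nf^2/(4w^2)$, we have $f=o(w)$. Hence $w\to\infty$ and $u=o(n)$. Also $q\to\infty$.

So the error terms in (8) are $o(\Lambda)+O(\ln\ln n)$. By Lemma 7(iv), $I\sim4(\frac12-p)^2\sim f^2/(2\pi w^2)$. Therefore $E\sim nf^2/(4\pi w^2)=\Lambda/\pi$. ∎

### C.3 Even Quorums

Call a state *tilted* if at least $n/2+f$ correct values are at most $\frac34$, or at least $n/2+f$ correct values are at least $\frac14$.

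**Lemma 11 (Ties amplify a tilt).** *From a tilted state, the diameter is at most $\frac78$ after $C\ln n$ rounds, with probability at least $c$.*

*Proof.* By symmetry, let $a\ge n/2+f$ correct values be at most $\frac34$. By (7), $P^\ge(a)\ge\frac12+8f/n$. By Lemma 7(v), $P^\ge(a)\ge P^\ge(\lceil n/2\rceil)\ge\frac12+c/\sqrt q$. Averaging these two bounds gives
$$P^\ge(a)\ge p':=\tfrac12+4f/n+c/\sqrt q,\qquad p'\le0.6 .$$

For $q\ge q_0$, we have $hp'\ge n/2+f+C_2n/q$. By the Berry–Esseen theorem, $\mathrm{Bin}(h,p')$ exceeds its mean by $\sqrt n$ with probability at least $c$. By (M2), with at least this probability, $n/2+s_0$ or more of the new values are at most $\frac78$. Now apply Lemma 10. ∎

**Lemma 12 (Ties create a tilt).** *Let*
$$R=c\,\frac{\sqrt q}\beta\exp\Big(-\beta-\frac{C\beta f}{n-q}\Big),$$
*for suitable constants $c$ and $C$. A state that is not tilted becomes tilted in one round with probability at least $\frac12$ if $R\ge6$, and at least $(R/12)^{3f}$ otherwise.*

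*Proof.* Let $A$ be the set of correct servers with values at most $\frac12$. As the state is not tilted, both $A$ and its complement among the correct servers have fewer than $n/2+f$ members. So $\big||A|-h/2\big|\le3f/2\le(h-q)/4$.

Call a quorum *tied* if it has no Byzantine member and exactly $q/2$ members of $A$. The owner of a tied quorum gets a value in $[\frac14,\frac34]$. Suppose that at least $3f$ quorums are tied. Then the number of new values at most $\frac34$ and the number at least $\frac14$ add up to at least $h+3f=n+2f$. So the new state is tilted.

A quorum has no Byzantine member with probability
$$\prod_{i=0}^{f-1}\Big(1-\frac q{n-i}\Big)\ge\Big(1-\frac qh\Big)^f\ge\exp\Big(-\beta-\frac{f^2q}{n(h-q)}\Big)\ge e^{-\beta-Cf^2/w^2}.$$
Conditionally on this, it is tied with probability at least $cq^{-1/2}e^{-Cf^2/w^2}$. This follows from Lemma 7(v) for a population of size $h$, whose scale is within a bounded factor of $w$.

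Now $f^2/w^2=4bf/(n-q)\le4\beta f/(n-q)$, and $n/(f\sqrt q)=\sqrt q/b\ge\sqrt q/\beta$. Hence the quorums are tied independently, each with probability at least $Rf/h$.

If $R\ge6$, the expected number of tied quorums is at least $6f\ge12$, and Chebyshev's inequality gives the claim. Otherwise, form $3f$ disjoint groups of at least $h/(6f)$ correct servers. Each group contains the owner of a tied quorum with probability at least $1-e^{-R/6}\ge R/12$. ∎

*Proof of Theorem 2(a).* The assumptions give $f\le\beta n/q\le n\ln q/(2q)$. For large $q$, this implies $n-q\ge100f$ and $\beta f/(n-q)\le1$. So $R\ge cq^\varepsilon/\ln q\ge6$. Lemmas 11 and 12 give $\tau\le C\ln n$. ∎

*Proof of Theorem 2(c).* By Lemma 9, we may assume $n-q\ge100f$. If $R\ge6$, then $\tau\le C\ln n$ as above. If $R<6$, then $\beta\ge1$ because $q$ is large, and hence $R/12\ge e^{-C\beta}$. Lemmas 11 and 12 give $\tau\le Ce^{Cf\beta}\ln n$. ∎
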